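# The exact scaled minimax risk under sparsity, and when it can be attained adaptively

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, in Gaussian noise and under $\ell_q^q$ loss, a vector of $\mathbb R^p$ with at most $s$ non-zero entries, each of magnitude at least $a$. Ndaoud (2019) determined the minimax risk up to a constant factor, under a lower bound on $s$. We determine it up to a factor $1+o(1)$ as $s/p\to0$, uniformly in $a$ and for all $s\ge1$. The constant is the value of a one-dimensional decision problem. It locates the exact boundary for attaining the oracle risk, and shows that hard thresholding is not asymptotically minimax near that boundary. Sharp adaptation to $(s,a)$ is possible if and only if $s\to\infty$. The formula extends to Gaussian designs, for quadratic loss at a sample size that is optimal up to a factor $\sqrt{\log\log(p/s)}$.

## 1. Introduction

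### 1.1 Statement of the problem

Our main setting is the sequence model
$$Y=\beta+\xi,\qquad \xi\sim\mathcal N(0,\mathbb I_p).\tag{1}$$
We also consider the regression model
$$Y=X\beta+\xi,\qquad \xi\sim\mathcal N(0,\mathbb I_n),\tag{2}$$
with an observed design $X\in\mathbb R^{n\times p}$ independent of $\xi$. Let $S_\beta$ be the support of $\beta$, and fix $q\ge1$. Following Ndaoud (2019), set
$$\Omega_{s,a}=\{\beta\in\mathbb R^p:\ |S_\beta|\le s,\ |\beta_j|\ge a\ \text{ for all } j\in S_\beta\},\qquad \phi(s,a)=\inf_{\hat\beta}\sup_{\beta\in\Omega_{s,a}}\mathbf E_\beta\|\hat\beta-\beta\|_q^q .$$
This is the *scaled minimax risk* in model (1). Its counterpart in model (2) is written $\phi_X(s,a)$. For a known noise level $\sigma$ the risk is $\sigma^q\phi(s,a/\sigma)$, so nothing is lost by taking $\sigma=1$.

Let $Z\sim\mathcal N(0,1)$ and $m_q=\mathbf E|Z|^q$. An oracle that knows the support has minimax risk $sm_q$. We say that *exact estimation* is possible if $\phi(s,a)/(sm_q)\to1$. The risk falls from $s(2\log(p/s))^{q/2}$ to $sm_q$ as $a$ crosses a narrow window near $\sqrt{2\log(p/s)}$. We answer three questions about this window.

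- What is the exact asymptotic value of $\phi(s,a)$?
- For which $a$ is exact estimation possible, and does thresholding achieve it?
- Can one estimator attain the exact constant without knowing $s$ and $a$?

Proofs are in the Appendix.

**Notation.** We write $\gamma$ and $\bar\Phi$ for the density and upper tail function of $Z$. For real $k>0$ put
$$t_k=\sqrt{2(\log(p/k))_+},\qquad \alpha_k=t_k+\sqrt{2q\log(1+t_k)},$$
and let
$$t=t_s,\qquad \Lambda(a)=t^q\,\bar\Phi(a-t).\tag{3}$$
Limits are taken along an arbitrary sequence with $s\ge1$ and $s/p\to0$. In particular, $s$ may stay bounded. The space of compactly supported Lipschitz functions on $\mathbb R$ is $\mathcal L$. The $j$th column of $X$ is $X_j$, and $\|\cdot\|$ is the Euclidean norm. Constants $C$ may depend on $q$ and on a fixed function in $\mathcal L$.

### 1.2 Related literature

- Donoho et al. (1992) found the sharp minimax risk over sparse vectors with no condition on their magnitude.
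- Ndaoud (2019) is the closest work. Its Corollary 10 gives upper and lower bounds on $\phi(s,a)$ that differ by a factor 4, assuming $s\ge8q\log\log p$, and gives the exact constant above the window. Its adaptive estimator uses $s$ and is not claimed to be optimal inside the window.
- Ndaoud (2020) obtains sharp and adaptive results for $q=2$ under restricted isometry, when $a/t$ stays away from 1. Zhang et al. (2025) obtain the oracle rate for hard thresholding pursuit when $a\ge(1+\epsilon)t$. Neither covers the window.
- For Hamming loss, see Butucea et al. (2018, 2023) and Abraham, Castillo and Roquain (2024). The last paper shows that the normalized minimax risk is $\bar\Phi(a-t)+o(1)$ when $s\to\infty$, and attains it adaptively. This explains the factor $\bar\Phi(a-t)$ in (3). It does not describe how selection errors interact with estimation errors.
- The scalar problem (4) below is a one-sided variant of Bickel's (1983) problem of minimax estimation subject to doing well at a point. It is dual to the non-negative sparse mean problem of Donoho et al. (1992) and Johnstone (1994). To our knowledge, its connection with $\phi(s,a)$ is new.

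### 1.3 Main contribution

For measurable $g$, let
$$r_g(\theta)=\mathbf E|Z+g(\theta+Z)|^q$$
be the risk of the estimator $x+g(x)$ of a normal mean $\theta$. For $\lambda\ge0$ define
$$K_q(\lambda)=\inf_g\ \max\Big\{\lambda+r_g(0),\ \sup_{\theta\ge0}r_g(\theta)\Big\}.\tag{4}$$
Our main result, Theorem 5, is that
$$\phi(s,a)=(1+o(1))\,s\,K_q(\Lambda(a))\qquad\text{uniformly in }a>0 .$$

Here is the reason for (4). Missing a component of size $a$ costs about $\Lambda(a)$ on average. When $\Lambda(a)$ is bounded, this cost disappears as soon as the component exceeds $a$ by a fixed amount. It therefore acts as a penalty at the single point $a$. A good estimator offsets the penalty by being especially accurate at that point.

We deduce the exact boundary for exact estimation, and show that every estimator that keeps or discards each $Y_j$ loses a factor $3/2$ at a suitable $a$ (Corollary 6). Theorem 7 treats Gaussian designs. Theorems 8 and 9 settle sharp adaptation.

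## 2. Exact lower bounds for estimation

We start with the properties of $K_q$. For a probability measure $G$, let $B(G)=\inf_g\int r_g\,dG$ be its Bayes risk.

**Proposition 1.**

(i) *The infimum in (4) is attained, and its value is unchanged if $g$ is restricted to $\mathcal L$. Moreover,*
$$K_q(\lambda)=\sup_G\{\lambda G(\{0\})+B(G)\},\tag{5}$$
*where $G$ ranges over finitely supported probability measures on $[0,\infty)$.*

(ii) *$K_q$ is convex, non-decreasing and 1-Lipschitz. It satisfies*
$$m_q\le K_q(\lambda)\le m_q\vee(\lambda+m_q/2),\qquad K_q(\lambda)>\lambda,\qquad \lim_{\lambda\to\infty}(K_q(\lambda)-\lambda)=0 .$$

(iii) *The number $\lambda_q^*=\max\{\lambda:K_q(\lambda)=m_q\}$ lies in $[m_q/2,m_q)$. For quadratic loss, $1/2\le\lambda_2^*\le1-1/e$.*

The next bound is non-asymptotic. It uses a block prior, as in Butucea et al. (2023), and reveals the other coordinates, as in Ndaoud (2019). We let each block be empty with a small probability. This makes the two devices compatible and leaves no remainder term.

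**Theorem 2.** *Consider model (2) with any design. Let $N=\lfloor p/s\rfloor$, $\epsilon\in(0,1)$ and $u\ge0$, and assume that $w:=\epsilon Ne^{-u^2/2}\ge1$. For every probability measure $G$ on $[a,\infty)$,*
$$\phi_X(s,a)\ge(1-\epsilon)\,s\,\min_j\mathbf P(\|X_j\|\le1)\cdot J,\tag{6}$$
*where*
$$J=(1-w^{-1/q})^q\int\mu^q\bar\Phi(\mu-u)\,G(d\mu)+\inf_T\int\mathbf E\big[|T(\mu+Z)-\mu|^q\mathbf 1(\mu+Z>u)\big]G(d\mu).$$

**Corollary 3.** *If $\min_j\mathbf P(\|X_j\|\le1)\to1$, then $\phi_X(s,a)\ge(1-o(1))\,sK_q(\Lambda(a))$ uniformly in $a>0$.*

This covers model (1) and every deterministic design with normalized columns. It also confirms the expectation of Ndaoud (2019, Remark 6) that no lower bound on $s$ is needed.

## 3. Sharp scaled minimax estimators

Consider model (1). For $g\in\mathcal L$ let
$$\hat\beta_j^g=(Y_j+h(Y_j))\,\mathbf 1(|Y_j|\ge\tau),\qquad h(y)=\operatorname{sign}(y)\,g(|y|-\alpha_s),\qquad \tau=t+t^{-1/2}.\tag{7}$$
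The choice $g=0$ is hard thresholding.

**Theorem 4.** *For each fixed $g\in\mathcal L$, uniformly over $\beta$ with $|S_\beta|\le s$,*
$$\mathbf E_\beta\|\hat\beta^g-\beta\|_q^q\le\sum_{j\in S_\beta}\Big\{r_g(|\beta_j|-\alpha_s)+(1+o(1))\Lambda(|\beta_j|)\Big\}+o(s).\tag{8}$$

Taking $g$ nearly optimal in (4) matches the lower bound.

**Theorem 5.** *For every $q\ge1$, as $s/p\to0$,*
$$\sup_{a>0}\left|\frac{\phi(s,a)}{s\,K_q\big(t^q\bar\Phi(a-t)\big)}-1\right|\longrightarrow0 .\tag{9}$$

When $\Lambda(a)\to\infty$, this reads $\phi(s,a)\sim st^q\bar\Phi(a-t)$. In general, the risk is neither the maximum nor the sum of the selection cost $s\Lambda(a)$ and the oracle risk $sm_q$. Indeed, $m_q<K_q(m_q)\le3m_q/2$.

**Corollary 6.**

(i) *Exact estimation is possible if and only if $\limsup\Lambda(a)\le\lambda_q^*$. Equivalently,*
$$a\ge t+\sqrt{2q\log t-\log(4\pi q\log t)-2\log\lambda_q^*+o(1)} .$$

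(ii) *Among estimators with $\hat\beta_j\in\{0,Y_j\}$ for all $j$, the minimax risk over $\Omega_{s,a}$ is $(1+o(1))\,s(m_q+\Lambda(a))$, uniformly in $a$.*

Part (ii) covers hard thresholding at any data-driven level, and least squares after any model selection. These methods attain the oracle risk only if $\Lambda(a)\to0$. At $\Lambda(a)=m_q/2$ exact estimation is possible, yet they lose a factor of at least $3/2$.

**Remark.** Ndaoud (2019) states his bounds in terms of scales $a_q(\epsilon)$ and a benchmark $\Phi_o$. For fixed $\epsilon\in(0,1)$, (9) gives $\phi/\Phi_o\to2^{q\epsilon/2-1}$ at $a=a_q(\epsilon)$. The upper bound stated there therefore needs an extra constant factor when $q\epsilon>2$. Also $\Lambda(a_q(1))\to0$, so $a\ge a_q(1)$ is sufficient but not necessary for exact estimation.

We next ask when a Gaussian design is as good as an orthogonal one at every scale.

**Theorem 7.** *In model (2), let $X$ have independent $\mathcal N(0,1/n)$ entries.*

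(i) *If $n/(st^3\sqrt{\log t})\to\infty$, then (9) holds for $\phi_X$, for every $q\ge1$.*

(ii) *If (9) holds for $\phi_X$ with $q=2$, then $n/(st^3)\to\infty$.*

For quadratic loss, the required sample size is thus $s\log^{3/2}(p/s)$ up to a factor $\sqrt{\log\log(p/s)}$. The familiar condition $n\gg s\log(p/s)$ does not suffice.

## 4. Adaptive scaled minimax estimators

We return to model (1). The adaptive estimator selects coordinates and then learns the correction $g$ from them.

*Selection.* We use a step-up rule of the Benjamini–Hochberg type; see Abramovich et al. (2006). Let $|Y|_{(1)}\ge\dots\ge|Y|_{(p)}$ be the ordered magnitudes, and set
$$\tau_k=\big(t_k^2+2\sqrt{t_k}+8\big)^{1/2},\qquad \hat s=\max\{k\le p:\ |Y|_{(k)}\ge\tau_k\}.$$
Let $\hat S$ index the $\hat s$ largest magnitudes. If no $k$ qualifies, set $\hat s=0$ and return the zero vector.

*Correction.* Let $\mathcal F(M)$ be the set of functions that are bounded by $M$ in absolute value, $M$-Lipschitz, and constant outside $[-M,M]$. Put
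$$\mathcal C(M)=\{(g,U)\in\mathcal F(M)^2:\ r_g\le U*\gamma\text{ on }\mathbb R\},\qquad M_k=m_q+\log\log(3+(k\wedge t_k)).$$
The set $\mathcal C(M_k)$ is convex, compact in the uniform norm, and contains $(0,m_q)$. Let $(\hat g,\hat U)$ be a measurable minimizer of $\sum_{j\in\hat S}U(|Y_j|-\alpha_{\hat s})$ over $\mathcal C(M_{\hat s})$. Define
$$\hat\beta_j^{\rm ad}=\big(Y_j+\operatorname{sign}(Y_j)\,\hat g(|Y_j|-\alpha_{\hat s})\big)\,\mathbf 1(j\in\hat S).\tag{10}$$
This is a compound decision rule in the sense of Robbins (1951). The function $U$ takes the place of Stein's (1981) unbiased risk estimate, which is specific to quadratic loss. The estimator depends only on $Y$ and $q$.

**Theorem 8.** *If $s\to\infty$ and $s/p\to0$, then*
$$\sup_{a>0}\ \sup_{\beta\in\Omega_{s,a}}\frac{\mathbf E_\beta\|\hat\beta^{\rm ad}-\beta\|_q^q}{\phi(s,a)}\longrightarrow1 .$$

Here $s$ may diverge arbitrarily slowly. Divergence is necessary, even when $s$ is known.

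**Theorem 9.** *For every fixed $s\ge1$,*
$$\liminf_{p\to\infty}\ \inf_{\hat\beta}\ \sup_{a>0}\ \sup_{\beta\in\Omega_{s,a}}\frac{\mathbf E_\beta\|\hat\beta-\beta\|_q^q}{\phi(s,a)}>1 .$$

## 5. Conclusion

A single function $K_q$ describes the scaled minimax risk throughout the sparse regime. Attaining it requires correcting the selected observations, and the correction can be learned exactly when $s\to\infty$.

We have no closed form for $K_q$ or $\lambda_q^*$. For Gaussian designs, our estimator uses $(s,a)$ and best subset selection, and a factor $\sqrt{\log t}$ separates the two conditions of Theorem 7.

## Appendix

Write $K=K_q$, $m=m_q$ and $\ell=2\sqrt{q\log t}$. To prove a statement uniformly in $a$, we take an arbitrary sequence of values of $a$. Passing to subsequences, we may assume that $\Lambda(a)\to\lambda\in[0,\infty]$.

We use the standard bounds
$$\frac{\gamma(x)}{\bar\Phi(x)}\le1+x_+,\qquad \bar\Phi(b+\theta)\le e^{-b\theta}\bar\Phi(b)\quad(b,\theta\ge0),$$
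$$\mathbf P(|Z|\ge x)\le e^{-x^2/2},\qquad \mathbf E|Z|^q\mathbf 1(|Z|\ge x)\le Cx^qe^{-x^2/2}\quad(x\ge1).$$
If $0<\lambda<\infty$, then $a-t\to\infty$, and $\bar\Phi(x)\sim\gamma(x)/x$ gives
$$(a-t)^2=2q\log t-\log(4\pi q\log t)-2\log\lambda+o(1).\tag{11}$$

**Lemma 10.** *Suppose that $(c-1)t\ell\to0$ and $(u-t)\ell\to0$. Then*
$$\mu^q\bar\Phi(c\mu-u)\le(1+o(1))\Lambda(\mu)+o(1)$$
*uniformly in $\mu\ge0$, with equality uniformly in $\mu\ge t-\ell$. Also $\Lambda(c\mu)=(1+o(1))\Lambda(\mu)+o(1)$ uniformly in $\mu\ge0$.*

*Proof.* If $|\mu-t|\le\ell$, then $\mu\sim t$ and $c\mu-u=\mu-t+o(1/\ell)$. The bound on $\gamma/\bar\Phi$ gives $\bar\Phi(c\mu-u)\sim\bar\Phi(\mu-t)$. If $\mu<t-\ell$, both tails tend to 1 and $\mu\le t$. If $\mu=t+x$ with $x>\ell$, then eventually $c\mu-u\ge0.9x$, and all the quantities in the lemma are at most
$$t^q(1+x)^qe^{-0.405x^2}\le Ct^qe^{-0.4\ell^2}\to0 .$$
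For the last claim, take $u=t$ in these three cases. ∎

### Proof of Proposition 1

The Bayes risk of the uniform prior on $[0,R]$ tends to $m$ as $R\to\infty$, as in the classical proof that $x$ is minimax. Hence $K\ge m$. The estimator $x_+$ has risk $m/2$ at 0 and at most $m$ on $[0,\infty)$. Hence $K\le m\vee(\lambda+m/2)$.

(i) Let $g_M$ be $g$ clipped to $[-M,M]$. Clipping does not increase $|Z+g(\theta+Z)|$ when $|Z|\le M$, so
$$r_{g_M}\le r_g+2^q\,\mathbf E|Z|^q\mathbf 1(|Z|>M).$$
Bounded functions therefore suffice in the definitions of $K$ and $B(G)$.

Let $|g|\le M$ and $\omega(x)=(1-|x|/R)_+$. Minkowski's inequality and convexity give
$$r_{\omega g}(\theta)^{1/q}\le\{\omega(\theta)r_g(\theta)+(1-\omega(\theta))m\}^{1/q}+Mm^{1/q}/R .$$
Since $\omega(0)=1$ and $m\le K$, bounded compactly supported functions suffice in (4). Finally, $|r_g^{1/q}-r_{\tilde g}^{1/q}|\le\|g-\tilde g\|_{L^q(\mathbb R)}$, so $\mathcal L$ suffices.

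Let $V$ be the right side of (5). Clearly $V\le K(\lambda)$. Take finite sets $F_i\ni0$ increasing to $\mathbb Q\cap[0,\infty)$. Consider the vectors of $\mathbb R^{F_i}$ that dominate $(r_g(\theta)+\lambda\mathbf 1(\theta=0))_{\theta\in F_i}$ for some bounded $g$. They form a convex set. If it missed the orthant $(-\infty,V+1/i)^{F_i}$, a separating hyperplane would give a probability measure $G$ on $F_i$ with $\lambda G(\{0\})+B(G)\ge V+1/i$. This is impossible, so some $g_i$ satisfies
$$r_{g_i}(\theta)+\lambda\mathbf 1(\theta=0)\le V+1/i\qquad\text{for all }\theta\in F_i .$$

The sequence $(g_i)$ is bounded in $L^1(\gamma)$. By the theorem of Komlós (1967), such a sequence has a subsequence whose Cesàro means converge almost everywhere. Call the limit $g$. Convexity and Fatou's lemma give $r_g(\theta)+\lambda\mathbf 1(\theta=0)\le V$ for rational $\theta\ge0$. The function $r_g(\theta)=\int|x+g(x)-\theta|^q\gamma(x-\theta)\,dx$ is lower semicontinuous, again by Fatou's lemma. So the bound holds for all $\theta\ge0$. This proves (5) and attainment.

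(ii) Convexity, monotonicity and the Lipschitz property follow from (5). If $K(\lambda)=\lambda$, a minimizer has $r_g(0)=0$. Then $x+g(x)=0$ almost everywhere and $r_g$ is unbounded, a contradiction.

The estimator $x\mathbf 1(x>c)$ has bounded risk on $[0,\infty)$. Hence $K(\lambda)\le\lambda+\mathbf E|Z|^q\mathbf 1(Z>c)$ for all large $\lambda$. Letting $c\to\infty$ proves the last claim.

(iii) The first assertion follows from (ii). Let $q=2$ and $K(\lambda)=1$. For $\eta>0$ let
$$\nu(d\theta)=e^{-1-\eta(\theta-1)}\mathbf 1(\theta\ge1)\,d\theta,\qquad f=\gamma+\nu*\gamma .$$
For $g\in\mathcal L$, Stein's identity and integration by parts give
$$\int(r_g-1)\,d(\delta_0+\nu)=\int(g^2f-2gf')\ge-\int f'^2/f .$$
Taking $g$ along a minimizing sequence for (4) yields $\lambda\le\int f'^2/f$. Now
$$f'(x)=-x\gamma(x)+e^{-1}\gamma(x-1)-\eta\,(\nu*\gamma)(x).$$
Since $f\ge\gamma$ and $f\ge\nu*\gamma$, Minkowski's inequality gives
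$$\sqrt\lambda\le\Big(\int\frac{(-x\gamma(x)+e^{-1}\gamma(x-1))^2}{\gamma(x)}\,dx\Big)^{1/2}+\eta\sqrt{\nu(\mathbb R)}=\sqrt{1-1/e}+\sqrt{\eta/e}.$$
Let $\eta\to0$. ∎

### Proof of Theorem 2

Form $s$ disjoint blocks of $N$ coordinates, and set the remaining coordinates to zero. Under the prior $\pi$ the blocks are independent. With probability $\epsilon$ a block is zero. Otherwise it has one non-zero entry, at a uniform position and with value drawn from $G$. This prior is supported on $\Omega_{s,a}$.

Fix a coordinate $j$ in a block. We count its loss only on two events: the block is zero, or its non-zero entry is at $j$. Condition on $X$, on the other blocks, and on the component of $\xi$ orthogonal to $X_j$. These have the same law on both events.

If $0<\|X_j\|\le1$, then $\hat\beta_j$ is a function of $\beta_j+Z/\|X_j\|$. This variable can be simulated by adding independent noise to an $\mathcal N(\beta_j,1)$ observation. After conditioning on that noise too, $\hat\beta_j$ has the form $T(\beta_j+Z)$. The same holds trivially if $X_j=0$. The conditional contribution of $j$ to the Bayes risk is then at least
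$$\frac1N\Big\{\epsilon N\,\mathbf E|T(Z)|^q+(1-\epsilon)\int\mathbf E|T(\mu+Z)-\mu|^q\,G(d\mu)\Big\}.$$

For $y\le u$ and $\mu\ge0$ we have $\mu y-\mu^2/2\le u^2/2$, and hence $\epsilon N\gamma(y)\ge w\gamma(y-\mu)$. Also, for every real $v$,
$$w|v|^q+|v-\mu|^q\ge(1-w^{-1/q})^q\mu^q,$$
as one sees by comparing $|v|$ with $w^{-1/q}\mu$. Apply these two inequalities on $\{y\le u\}$. On $\{y>u\}$, keep only the second term in the braces. The contribution is at least $(1-\epsilon)J/N$. Summing over the $sN$ coordinates proves (6). ∎

In model (1) the argument of $T$ is $Y_j$ itself. Omitting the infimum over $T$, we obtain for every estimator
$$\begin{aligned}\mathbb E_\pi\mathbf E_\beta\|\hat\beta-\beta\|_q^q\ge{}&(1-\epsilon)(1-w^{-1/q})^q\,s\int\mu^q\bar\Phi(\mu-u)\,G(d\mu)\\&+\mathbb E_\pi\mathbf E_\beta\sum_{j\in S_\beta}|\hat\beta_j-\beta_j|^q\,\mathbf 1(Y_j>u).\end{aligned}\tag{12}$$
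From now on, (6) and (12) are used with $\epsilon=1/t$ and $u=t-t^{-1/2}$. Then $w\ge e^{\sqrt t-1}/(2t)\to\infty$, and Lemma 10 applies with $c=1$.

### Proof of Corollary 3

If $\lambda=\infty$, take $G=\delta_\mu$ with $\mu=a\vee(t-\ell)$. By Lemma 10, the first term of $J$ is equivalent to $\Lambda(\mu)\sim\Lambda(a)\sim K(\Lambda(a))$.

If $\lambda<\infty$, then $a-u\to\infty$. Fix a finitely supported $G_0$ on $[0,\infty)$, and let $G$ be its translate by $a$. The first term of $J$ is at least $\lambda G_0(\{0\})-o(1)$. The second equals
$$\int_{u-a}^\infty\ \min_v\int|v-\theta|^q\gamma(x-\theta)\,G_0(d\theta)\ dx,$$
which tends to $B(G_0)$. Take the supremum over $G_0$ and use (5). ∎

### Proof of Theorem 4

The coordinates outside $S_\beta$ contribute at most
$$Cp\,\mathbf E|Z|^q\mathbf 1(|Z|\ge\tau)\le Cst^qe^{-\sqrt t}=o(s).\tag{13}$$
On the support we may assume by symmetry that $\beta_j=\mu>0$. The risk of this coordinate is at most
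$$\mathbf E|Z+h(\mu+Z)|^q+\mu^q\bar\Phi(\mu-\tau).$$
Let $g$ vanish outside $[-R,R]$. For large $t$ we have $h(\mu+Z)=g(\mu-\alpha_s+Z)$ unless $Z\le R-\alpha_s$. The first term is therefore $r_g(\mu-\alpha_s)+o(1)$, uniformly in $\mu$. Lemma 10 bounds the second term. ∎

### Proof of Theorem 5

By Corollary 3, Theorem 4 and $K\ge m$, it suffices to find, for each $\epsilon>0$, a fixed $g\in\mathcal L$ such that eventually
$$\sup_{\mu\ge a}\{r_g(\mu-\alpha_s)+\Lambda(\mu)\}\le(1+\epsilon)K(\Lambda(a)).\tag{14}$$
If $\lambda\in\{0,\infty\}$, take $g=0$, since then $m+\Lambda(a)\sim K(\Lambda(a))$.

Otherwise, choose $g\in\mathcal L$ whose criterion in (4) is at most $(1+\epsilon/2)K(\lambda)$. The function $r_g$ is uniformly continuous. By (11), $b=a-t\to\infty$ and $a-\alpha_s\to0$. Write $\mu=a+\theta$.

- If $0\le\theta\le b^{-1/2}$, the expression in braces is at most $r_g(0)+\lambda+o(1)$.
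- If $\theta>b^{-1/2}$, then $\Lambda(\mu)\le e^{-\sqrt b}\Lambda(a)\to0$, and the expression is at most $\sup_{\theta\ge0}r_g(\theta)+o(1)$.

This proves (14). ∎

### Proof of Corollary 6

Part (i) follows from Theorem 5, Proposition 1, (11) and the monotonicity of $\Lambda$.

In (ii), the upper bound is Theorem 4 with $g=0$. If $\lambda=\infty$, the lower bound is Corollary 3. If $\lambda<\infty$, use (12) with $G=\delta_a$. The first term is $s(\lambda+o(1))$. Since $\hat\beta_j\in\{0,Y_j\}$, the second is at least
$$(1-1/t)\,s\,\mathbf E\big[(|Z|\wedge a)^q\mathbf 1(a+Z>u)\big]=s(m+o(1)).\qquad∎$$

### Proof of Theorem 7

We use the following bound of Davidson and Szarek (2001). For an $n'\times k$ standard Gaussian matrix with $k\le n'$, each of the events
$$s_{\max}>\sqrt{n'}+\sqrt k+x\qquad\text{and}\qquad s_{\min}<\sqrt{n'}-\sqrt k-x$$
has probability at most $e^{-x^2/2}$. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values. We also use that $\binom p{2s}\le e^{2st^2}$ for large $t$.

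**(i), lower bound.** Since $n/t^3\to\infty$, chi-square concentration gives, eventually,
$$\mathbf P\big(\big|\|X_j\|-1\big|>t^{-5/4}\big)\le e^{-\sqrt t}.\tag{15}$$
Apply Corollary 3 to the design $X/c$ and the vector $c\beta$, where $c=1+t^{-5/4}$. This gives $\phi_X(s,a)\ge(1-o(1))sK(\Lambda(ca))$. By Lemma 10 and Proposition 1(ii), $K(\Lambda(ca))\sim K(\Lambda(a))$.

**(i), upper bound.** We construct an estimator satisfying (8); then (14) finishes the proof. We debias a pilot estimator, as do Ndaoud and Tsybakov (2020). In place of sample splitting we rotate the data, a device also used by van den Boom, Reeves and Dunson (2021).

Fix $j$, and put $\nu=\|X_j\|$. Let $Q$, a measurable function of $X_j$, have $n-1$ orthonormal rows orthogonal to $X_j$. Then
$$QY=A\beta_{-j}+Q\xi,\qquad A=QX_{-j},$$
is a Gaussian regression with $n-1$ observations. Let $\tilde\beta$ be its least squares estimator over $s$-sparse vectors, and set
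$$W_j=X_j^\top(Y-X_{-j}\tilde\beta)/\nu .$$
Given $X_j$, the components of $X_{-j}$ and $\xi$ along $X_j$ are independent of $(A,Q\xi)$. Therefore
$$W_j=\nu\beta_j+vZ,\qquad v^2=1+\|\tilde\beta-\beta_{-j}\|^2/n,$$
where $Z$ is standard normal and independent of $(\nu,v)$.

We first control $v$. Let $\kappa$ be the smallest singular value among the submatrices $A_I$ with $2s$ columns. Let $\zeta$ be the largest norm of a projection of $Q\xi$ on the range of such a submatrix. The basic inequality for least squares gives $\|\tilde\beta-\beta_{-j}\|\le2\zeta/\kappa$. Union bounds give
$$\mathbf P(\zeta>\sqrt{2s}+x)\le e^{2st^2-x^2/2},\qquad \mathbf P(\kappa<1/2)\le e^{-n/40}.$$
Hence, with $\bar v^2=1+256st^2/n$, we eventually have $\mathbf P(v>\bar v)\le e^{-2t^2}=(s/p)^4$.

For the moments of $v$, note that $\operatorname{tr}\big((A_I^\top A_I)^{-1}\big)$ is a sum of $2s$ variables distributed as $n/\chi^2_{n-2s}$. Since $\mathbf E(\chi_d^2)^{-r}=\prod_{i=1}^r(d-2i)^{-1}$, its $L^r$ norm is at most $4s$ for $r=\lfloor n/8\rfloor$. Thus $\|\kappa^{-2}\|_{L^r}\le4se^{2st^2/r}\le n$. By Cauchy–Schwarz, $\mathbf E\kappa^{-k}\le2^k+n^{k/2}e^{-n/80}$ for each fixed $k$. It follows that $v\to1$ in every $L^k$, uniformly in $\beta$. The same holds for $1/\nu$.

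With $h$ and $\tau$ as in (7), define
$$\hat\beta_j=\big(W_j/\nu+h(W_j/\nu)\big)\,\mathbf 1(|W_j|\ge\bar v\tau).$$

Suppose that $\beta_j=0$. On $\{v\le\bar v\}$, selection implies $|Z|\ge\tau$. By independence, these events contribute $o(s)$ in total, as in (13). By Cauchy–Schwarz, the events $\{v>\bar v\}$ contribute at most $Cp(s/p)^2=o(s)$.

Suppose that $\beta_j=\mu>0$. The loss is at most
$$|vZ/\nu+h(\mu+vZ/\nu)|^q+\mu^q\,\mathbf 1(|W_j|<\bar v\tau).$$
For large $t$ the function $h$ has the same Lipschitz constant as $g$. So the first term has mean $r_g(\mu-\alpha_s)+o(1)$, uniformly in $\mu$.

For the second term, consider the event $\{v\le\bar v,\ \nu\ge1-t^{-5/4}\}$. On it, $|W_j|<\bar v\tau$ implies $Z<\bar v\tau-c\mu$ with $c=(1-t^{-5/4})/\bar v$, because $v\ge1$. The assumption on $n$ ensures that Lemma 10 applies to this $c$ and to $u=\bar v\tau$. The complementary event has probability at most $2e^{-\sqrt t}$ by (15). Since $|W_j|<\bar v\tau$ implies $\mu\le(\bar v\tau+v|Z|)/\nu$, that event contributes at most $Ct^qe^{-\sqrt t/2}=o(1)$. This proves (8).

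**(ii).** We use an area argument in the spirit of Reeves, Xu and Zadik (2019). Let $\eta\in\{0,1\}^p$ have exactly one non-zero entry in each of the $s$ blocks of size $N$, at independent uniform positions. For $Y=aX\eta+\xi$, define the conditional entropy and the Bayes risk
$$H(a)=H(\eta\mid X,Y),\qquad D(a)=\mathbf E\|\eta-\mathbf E(\eta\mid X,Y)\|^2 .$$
By hypothesis, uniformly in $a$,
$$a^2D(a)\le\phi_X(s,a)\le(1+o(1))\,s\,(1+\Lambda(a)).\tag{16}$$
Each $Y_i$ has variance $1+sa^2/n$, and the Gaussian law maximizes entropy at a given variance. Since $\log N\ge t^2/2-1$,
$$H(a)\ge st^2/2-s-\tfrac n2\log(1+sa^2/n).\tag{17}$$

Let $a_1=t+\ell$. By (16), $D(a_1)\le2s/t^2$. In a block with posterior weights $(w_i)$, the most probable position is wrong with probability $1-\max_iw_i\le1-\sum_iw_i^2$. The right side is the posterior variance of the block. Fano's inequality, applied to each block, gives
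$$H(a_1)\le s\log2+D(a_1)\log N\le2s .$$
Comparing with (17) shows that $\log(1+x)/x\to1$ for $x=sa_1^2/n$. Hence $st^2/n\to0$.

The I-MMSE identity (Guo, Shamai and Verdú, 2005) states that $\frac{d}{da}I(V;aV+\xi)=a\,\mathbf E\|V-\mathbf E(V\mid aV+\xi)\|^2$ for square integrable $V$ independent of $\xi$. Applied conditionally on $X$, it gives
$$-H'(a)=\tfrac a2\,\mathbf E\|X(\eta-\eta')\|^2,$$
where $\eta'$ is a conditionally independent draw from the posterior.

Let $\rho$ be the largest squared singular value among submatrices of $X$ with $2s$ columns. For fixed $\epsilon>0$, a union bound gives $\mathbf E(\rho-1-\epsilon)_+\le e^{-c_\epsilon n}=o(t^{-2})$ for some $c_\epsilon>0$. We have $\|\eta-\eta'\|^2\le2s$ and $\mathbf E\|\eta-\eta'\|^2=2D(a)$. Thus, for $a\le a_1$,
$$-H'(a)\le(1+\epsilon)\,aD(a)+o(s/t).$$
Fix $b>0$ and integrate over $[t-b,a_1]$. By (16) and $H(a_1)\le2s$,
$$H(t-b)\le(1+\epsilon+o(1))\,st\int_{-b}^\infty\bar\Phi(x)\,dx=(1+\epsilon+o(1))\,st\,\{b+\mathbf E(Z-b)_+\}.$$
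On the other hand, expanding the logarithm in (17) to second order gives
$$H(t-b)\ge st\Big\{b+(1+o(1))\frac{st^3}{4n}+o(1)\Big\}.$$
Letting $\epsilon\to0$ yields $\limsup st^3/(4n)\le\mathbf E(Z-b)_+$. Now let $b\to\infty$. ∎

### Proof of Theorem 8

Take any sequence $\beta\in\Omega_{s,a}$, and put $S=S_\beta$. By Cauchy–Schwarz, every random set $A\subset S$ with $|A|\le k$ satisfies
$$\mathbf E\sum_{j\in A}|\xi_j|^q\le C\sqrt{ks}.\tag{18}$$

**Step 1: false selections.** We show that
$$\mathbf E\sum_{j\in\hat S\setminus S}|\xi_j|^q=o(s)\qquad\text{and}\qquad\mathbf P(\hat s>2s)\to0 .\tag{19}$$
The event $\{\hat s\le2s\}$ contributes at most
$$p\,\mathbf E|Z|^q\mathbf 1(|Z|\ge\tau_{2s})\le Cst^qe^{-\sqrt{t_{2s}}}=o(s).$$
If $\hat s=k>2s$, at least $i=\lceil k/2\rceil$ null coordinates exceed $\tau_k$ in magnitude. Therefore
$$\mathbf P(\hat s=k)\le(ep/i)^ie^{-i\tau_k^2/2}\le\big(2e^{-3-\sqrt{t_k}}\big)^i\le e^{-k-\sqrt{t_k}/2}.$$
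On this event, bound the sum in (19) by $k\max_j|\xi_j|^q$. By Cauchy–Schwarz, the event $\{\hat s>2s\}$ contributes at most
$$C(\log p)^{q/2}\sum_{k\le p}k\,e^{-k/2-\sqrt{t_k}/4}.$$
This tends to zero, as one sees by splitting the sum at $k=\sqrt p$. This proves both parts of (19).

For $j\in\hat S$ we have $|Y_j|\ge\tau_{\hat s}\ge M_{\hat s}/C$. Hence the expected loss on $\hat S\setminus S$ is $o(s)$, and
$$\mathbf E\big[|\hat S\setminus S|\,\tau_{\hat s}^q\big]=o(s).\tag{20}$$

**Step 2: missed components.** An unselected coordinate of rank $k$ has $|Y_j|<\tau_k$. Put $k_0=s/t^{q+1}$. If $k\ge k_0$, then $|Y_j|<\tau_{k_0}=t+O(t^{-1/2})$, and Lemma 10 applies. If $k<k_0$, we use $|\beta_j|\le\tau_k+|\xi_j|$, inequality (18), and
$$\sum_{k<k_0}\tau_k^q\le\int_0^{k_0}\tau_x^q\,dx\le Ck_0t^q=o(s).$$
Together these give
$$\mathbf E\sum_{j\in S\setminus\hat S}|\beta_j|^q\le(1+o(1))\sum_{j\in S}\Lambda(|\beta_j|)+o(s).\tag{21}$$

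**Step 3: reductions for the remaining loss.** Let $L$ be the loss on $S\cap\hat S$. Then
$$L\le C\sum_{j\in S\cap\hat S}|\xi_j|^q+C\hat sM_{\hat s}^q .\tag{22}$$
Put $s_0=\sqrt s\vee(s/t)=o(s)$ and $\mathcal E=\{s_0\le\hat s\le2s\}$.

On $\{\hat s<s_0\}$, the first term of (22) has mean $o(s)$ by (18). The second term is $o(s)$ deterministically. Indeed, $M_k\le C\log s$ for $k\le\sqrt s$, while $M_k^q\le C(t^2+2\log(s/k))^{1/4}$ for $k\le s/t$.

On $\{\hat s>2s\}$, the first term has mean $o(s)$ by (19) and Cauchy–Schwarz. So does the second, by (20), since there $\hat s\le2|\hat S\setminus S|$. Thus $\mathbf E[L\mathbf 1_{\mathcal E^c}]=o(s)$.

On $\mathcal E$, the difference $d=\alpha_s-\alpha_{\hat s}$ satisfies $|d|\le C(\log t)/t$. Moreover,
$$M^-\le M_{\hat s}\le M:=m+\log\log(3+2(s\wedge t))$$
for a deterministic sequence $M^-\to\infty$. In particular $\mathbf EL\le CsM^q$. If $\Lambda(a)>\sqrt t$, this is $o(s\Lambda(a))$, and the theorem follows from Steps 1 and 2.

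We may therefore assume that $\Lambda(a)\le\sqrt t$, which eventually forces $a\ge t$. Let
$$A=\{j\in S\cap\hat S:\ Y_j\beta_j>0\},\qquad R=|S\setminus A|+|\hat S\setminus A|.$$
A coordinate of $S$ has the wrong sign with probability at most $\bar\Phi(t)$. Together with (20) and (21), this gives $\mathbf E[R\mathbf 1_{\mathcal E}]\le Cs/\sqrt t$. On $\mathcal E$, the wrong signs contribute at most $s\,\mathbf E[(|Z|+M)^q\mathbf 1(Z\le-t)]=o(s)$ to the mean of $L$.

**Step 4: a uniform law of large numbers.** For $j\in S$ put $Z_j=\operatorname{sign}(\beta_j)\xi_j$, $\theta_j=|\beta_j|-\alpha_s$ and $x_j=\theta_j+Z_j$. Define
$$\Delta=\sup_{g\in\mathcal F(M)}\Big|\sum_{j\in S}\big(|Z_j+g(x_j)|^q-r_g(\theta_j)\big)\Big|+\sup_{U\in\mathcal F(M)}\Big|\sum_{j\in S}\big(U(x_j)-(U*\gamma)(\theta_j)\big)\Big| .$$
Piecewise linear approximation gives a uniform $M^{-q}$-net of $\mathcal F(M)$ with at most $\exp(CM^{q+2})=s^{o(1)}$ elements. Passing to the net changes the mean of each supremum by $O(s/M)$. At each point of the net, the sum is centered and has variance at most $CsM^{2q}$. Hence
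$$\mathbf E\Delta\le Cs/M+s^{1/2+o(1)}=o(s).$$

For $j\in A$ we have $|Y_j|-\alpha_{\hat s}=x_j+d$ and $|\hat\beta_j-\beta_j|=|Z_j+\hat g(x_j+d)|$. On $\mathcal E$, removing $d$ changes the loss on $A$ by at most $CM|d|\sum_{j\in S}(|Z_j|+M)^{q-1}$, which has mean $o(s)$ there. Since $r_{\hat g}\le\hat U*\gamma$, we obtain
$$\mathbf EL\le\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{j\in S}(\hat U*\gamma)(\theta_j)\Big]+o(s).\tag{23}$$
Also, on $\mathcal E$, every $U\in\mathcal F(M)$ satisfies
$$\Big|\sum_{j\in\hat S}U(|Y_j|-\alpha_{\hat s})-\sum_{j\in S}(U*\gamma)(\theta_j)\Big|\le MR+sM|d|+\Delta .\tag{24}$$
The right side has mean $o(s)$ on $\mathcal E$.

**Step 5: comparison with a fixed rule.** Fix $\epsilon>0$, and take $g\in\mathcal L$ satisfying (14). The function $r_g-m$ is continuous and vanishes at infinity.

The subspace $\{V*\gamma:V\in\mathcal L\}$ is dense in $C_0(\mathbb R)$. Indeed, a finite signed measure $\nu$ that annihilates it satisfies $\nu*\gamma=0$. Taking Fourier transforms gives $\nu=0$, and the Hahn–Banach theorem applies.

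Choose $V\in\mathcal L$ with $\|V*\gamma-(r_g-m)\|_\infty\le\epsilon$, and put $U=m+V+\epsilon$. Then $r_g\le U*\gamma\le r_g+2\epsilon$, and eventually $(g,U)\in\mathcal C(M^-)$. The definition of $\hat U$, together with (23) and (24), gives
$$\mathbf EL\le\sum_{j\in S}r_g(|\beta_j|-\alpha_s)+2\epsilon s+o(s).$$
Add the bounds of Steps 1 and 2, and apply (14). The total risk is at most
$$(1+\epsilon+o(1))\,sK(\Lambda(a))+2\epsilon s .$$
Since $K\ge m$ and $\epsilon$ is arbitrary, Theorem 5 completes the proof. ∎

### Proof of Theorem 9

The last step below is a constrained risk argument of the type introduced by Brown and Low (1996).

Define $D>1$ by $(D-1)^q=6m$, and put $\eta=e^{-sD^2}/16$. By Proposition 1(ii), we can fix $\lambda>0$ with $K(\lambda)\le\lambda+\eta$. Put $c=1\wedge(\eta/K(\lambda))$. For large $p$, let $a$ solve $\Lambda(a)=\lambda$.

Suppose that, along a subsequence, an estimator has maximal risk at most $(1+c)\phi$ on both $\Omega_{s,a}$ and $\Omega_{s,a+D}$. By Theorem 5 and (12) with $G=\delta_a$,
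$$\mathbb E_\pi\mathbf E_\beta\sum_{j\in S_\beta}|\hat\beta_j-a|^q\mathbf 1(Y_j>u)\le s\{(1+c)K(\lambda)-\lambda\}+o(1)\le2s\eta+o(1).$$
Since $s$ is fixed, $\pi(|S_\beta|=s)\to1$. So the inner expectation is at most $2s\eta+o(1)$ for some $\beta=a\mathbf 1_S$ with $|S|=s$. Moreover, $\mathbf P_\beta(\min_{j\in S}Y_j\le u)\to0$. By Markov's inequality, the event
$$F=\Big\{\sum_{j\in S}|\hat\beta_j-a|^q>s\Big\}$$
eventually has $\mathbf P_\beta(F)\le3\eta$.

Let $\beta'=(a+D)\mathbf 1_S$. The likelihood ratio $d\mathbf P_{\beta'}/d\mathbf P_\beta$ has second moment $e^{sD^2}$ under $\mathbf P_\beta$. Hence
$$\mathbf P_{\beta'}(F)\le\big(3\eta e^{sD^2}\big)^{1/2}\le1/2 .$$
Outside $F$, the triangle inequality gives $\|\hat\beta-\beta'\|_q^q\ge s(D-1)^q$. The risk at $\beta'$ is therefore at least $3sm$. But $\Lambda(a+D)\to0$, so $(1+c)\phi(s,a+D)\le(2+o(1))sm$. This contradiction shows that the limit inferior is at least $1+c$. ∎
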